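# Systems with constant and time-varying delays: stability LMIs of polynomial size for a fixed decay margin and a delayed term of fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems with one constant delay and one delay that varies arbitrarily in an interval of length $h$. Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech gave sufficient linear matrix inequalities (LMIs) for their stability. For each integer $q\ge2$, we construct LMIs that imply stability and are feasible whenever the worst-case decay rate $\rho$ satisfies $\rho^h\le1-1/q$. For fixed $q$ and fixed rank of the matrix carrying the varying delay, the number of LMIs is polynomial in $h$. The known general bounds require a size exponential in $h$ for the same guarantee. We also prove that path-complete families of positive definite quadratic functionals can require exponentially many nodes, even for a scalar system with a fixed margin. For fixed plant dimensions and fixed margin, our conditions yield a polynomial-time algorithm for observer-controller co-design. The degrees of the polynomials are large, and we claim no numerical advantage at small delays.

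## I. Introduction

Delays in networked control loops are often unknown and can change at every sampling instant. Stability is usually tested by means of a quadratic Lyapunov-Krasovskii functional (LKF) and a summation inequality; see [1], [2] and, for a recent refinement, [3]. These tests are small, but only sufficient.

A second approach treats the delay as a switching signal acting on the state history. Its relation to delay-dependent quadratic LKFs was established in [4]. For systems with both a constant and a varying delay, Alves Lima et al. [5, Theorem 1] obtained sufficient LMIs from two quadratic LKFs placed on a path-complete graph. They suggested more elaborate graphs as a way to reduce conservatism. Conservatism can indeed be removed in the limit, using De Bruijn graphs [6] or sums of squares [7]. General algorithms for switched systems were applied to a related model of switching delays in [8].

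The difficulty is the cost for long delays. For $x(k+1)=bx(k-d(k))$ with $0<|b|<1$ and $1\le d(k)\le d_M$, the worst-case decay rate is $\rho=|b|^{1/(d_M+1)}$. It tends to one as $d_M$ grows, however small $b$ is. A fixed accuracy on $\rho$ therefore says little. We ask instead for a fixed accuracy on $\rho^h$, where $h$ is the length of the delay interval. At this accuracy, the guarantees of [6], [7] require semidefinite programs of size exponential in $h$.

In this paper we reduce that size to a polynomial when the matrix carrying the varying delay has bounded rank. The proof uses two properties of a delay line. First, every trajectory can be reproduced, up to small measurement noise, by a delay signal that reads few distinct samples. Second, a decay margin over $h$ steps bounds the sensitivity to this noise, independently of the delays, the state dimension and the entries of the matrices.

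The contributions are the following: i) LMIs that certify every system with $\rho^h\le1-1/q$ and have polynomial size for fixed $q$ and fixed rank (Theorem 1); ii) for fixed rank, a polynomial-time approximation of $\min\{1,\rho^h\}$ to any fixed additive accuracy (Corollary 1); iii) an exponential lower bound showing that no polynomial-size path-complete family of positive definite quadratic LKFs has the guarantee in i) (Theorem 2); iv) a polynomial-time co-design algorithm for fixed plant dimensions and fixed margin (Corollary 2). To our knowledge, no earlier criterion has the guarantee in i) at polynomial size.

**Notation.** Intervals of times or indices consist of integers. The set of symmetric positive definite $n\times n$ matrices is $\mathbb S_n^+$, and $|v|_Q=(v^\top Qv)^{1/2}$. We write $W\prec Z$ if $Z-W$ is positive definite. A vector norm and its induced matrix norm are both denoted by $\|\cdot\|$. In statements about algorithms the data are rational, and *polynomial time* means polynomial in $d_M$ and in the bit size of the data.

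## II. Theoretical preliminaries

As in [5], we consider

$$x(k+1)=Ax(k)+A_nx(k-d_n)+A_dx(k-d(k)),\qquad k\ge0, \tag{1}$$

where $x(k)\in\mathbb R^n$, $1\le d_m<d_M$, and $d_n,d(k)\in[d_m,d_M]$. The variation of $d(k)$ is unrestricted. Put $h=d_M-d_m$ and $N=n(d_M+1)$. Fix a factorization $A_d=DE$ in which $E\in\mathbb R^{r\times n}$ has rank $r\ge1$. One can take $r=\max\{1,\operatorname{rank}A_d\}$.

### A. History model and decay rate

Let $\xi(k)=[x(k)^\top\ \cdots\ x(k-d_M)^\top]^\top\in\mathbb R^N$. Let $\mathcal A$ be the companion matrix on $\mathbb R^N$ of (1) with its last term removed. Set $B=[D^\top\ 0\ \cdots\ 0]^\top$ and, for $j\in[0,h]$, define

$$C_j\xi(k)=Ex(k-d_m-j),\qquad \Delta_j=C_j-C_0,\qquad \mathcal A_j=\mathcal A+BC_j.$$

Every solution of the open-loop system

$$\xi(k+1)=\mathcal A\xi(k)+Bw(k) \tag{2}$$

satisfies $C_{j+1}\xi(k+1)=C_j\xi(k)$ for $j<h$, whatever the input. It therefore has a well-defined sequence of *samples* $z(t)\in\mathbb R^r$, given by

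$$z(k-j)=C_j\xi(k),\qquad j\in[0,h]. \tag{3}$$

Closing the loop with $w(k)=z(k-\sigma(k))+e(k)$, where $\sigma(k)\in[0,h]$, gives

$$\xi(k+1)=\mathcal A_{\sigma(k)}\xi(k)+Be(k). \tag{4}$$

We say that step $k$ *reads* the time $k-\sigma(k)$, and we call $e$ the noise. System (1) is (4) with $e=0$ and $\sigma=d-d_m$. Write $\Phi_\sigma(k,l)=\mathcal A_{\sigma(k-1)}\cdots\mathcal A_{\sigma(l)}$, with $\Phi_\sigma(l,l)=I$. The worst-case decay rate is the joint spectral radius

$$\rho=\lim_{k\to\infty}\max_\sigma\|\Phi_\sigma(k,0)\|^{1/k}.$$

**Lemma 1** (see [9]). *System (1) is asymptotically stable for all delay signals if and only if $\rho<1$. For each $\gamma>\rho$, there is a norm on $\mathbb R^N$ such that $\|\mathcal A_j\|\le\gamma$ for all $j$.*

### B. Sign vectors

A family of $K$ linear forms in $\nu$ variables takes at most $(2K+1)^\nu$ sign vectors in $\{-,0,+\}^K$. Indeed, a new nonzero form can split only the cells that meet its kernel. The maximal number thus satisfies $f(K,\nu)\le f(K-1,\nu)+2f(K-1,\nu-1)$, and the bound follows by induction. For the algorithms we use the following result.

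**Lemma 2** ([10, Ch. 13]). *Consider finitely many rational polynomials in a fixed number of real variables. One can list all the sign vectors they take, with a real algebraic point realizing each, in time polynomial in their number, degrees and bit sizes.*

## III. Sparse delay signals and polynomial-size criteria

### A. Description of the test signals

Fix an integer *level* $q\ge2$ and a target rate $\alpha\in(0,1]$ with $\alpha^h\ge1/q$. For stability alone, take $\alpha=1$. Define

$$\begin{aligned}
&\theta=\frac1{qh},\qquad \delta=\frac1{25000\,q^5r^3},\qquad T=1+q\lceil\log_2(1/\delta)\rceil,\\
&H=Th,\qquad H_0=qh\lceil\log_2(28rq^2h)\rceil,\qquad m=2+2(T+1)(1+4q/\delta)^r.
\end{aligned}$$

The number $m$ depends only on $q$ and $r$. Moreover,

$$H_0\ge h,\qquad e^{-\theta(H-h)}\le\delta,\qquad e^{-\theta H_0}\le\frac1{28rq^2h}. \tag{5}$$

We work on the steps $l\in[-H_0,H-1]$, with weights $\omega(l)=\alpha^l$ for $l<0$ and $\omega(l)=\delta\alpha^l$ for $l\ge0$.

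A *pattern* $\pi=(\sigma,s,i)$ consists of a switching signal with $\sigma(l)=0$ for $l<0$, a real sequence with $|s(l)|\le1$, and an index $i\in[1,h]$. It is *sparse* if the set

$$S_\pi=\{l-\sigma(l):0\le l<H\}\cup\{H-i,H\}$$

has at most $m$ elements. To each pattern we attach the matrices

$$\Psi_\pi=\alpha^{-H-H_0}\Delta_i\Phi_\sigma(H,-H_0),\qquad
G_\pi=\alpha^{-H}\sum_{l=-H_0}^{H-1}s(l)\omega(l)\Delta_i\Phi_\sigma(H,l+1)B.$$

Thus the solution of (4) with $\xi(-H_0)=\alpha^{-H_0}\eta$ and $e(l)=s(l)\omega(l)v$ satisfies

$$\alpha^{-H}\Delta_i\xi(H)=\Psi_\pi\eta+G_\pi v. \tag{6}$$

Sparse patterns still involve exponentially many switching signals, so we select a subfamily. Let $\mathcal F(k)=\mathcal A_0$ for $k<0$ and $\mathcal F(k)=\mathcal A$ for $k\ge0$. Define the $r\times r$ impulse response

$$g(t,l)=C_0\mathcal F(t-1)\cdots\mathcal F(l+1)B\quad(t>l),\qquad g(t,l)=0\quad(t\le l).$$

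Choose a set $S\subset[-h,H]$ with $|S|\le m$ that meets $[l-h,l]$ for every $l\in[0,H-1]$. Choose also matrices $\Theta_{\tau t}\in\mathbb R^{r\times r}$ for $\tau\in S$ and $t\in S\cup\{*\}$, where $*$ is an extra symbol. Form the scores

$$c_l(t)=\sum_{\tau\in S}\operatorname{tr}\big(\Theta_{\tau t}^\top\, g(\tau,l)\big). \tag{7}$$

They determine $\sigma$ and $s$ by two rules.

* (R1) For $l\ge0$, the time $l-\sigma(l)$ is the largest maximizer of $c_l$ on $S\cap[l-h,l]$.
* (R2) For every $l$, $s(l)=1$ if $c_l(*)\ge0$, and $s(l)=-1$ otherwise.

The *test set* $\mathcal P$ consists of the patterns obtained from all choices of $S$, $\Theta$ and $i$. It is finite, because the rules depend only on signs.

### B. Stability analysis

We first replace an arbitrary delay signal by a sparse one. Viewing a change of delay as a disturbance is classical in input-output analysis [1]. Summarizing a point set by a few representatives is the idea behind coresets [11].

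**Lemma 3.** *Let $Q\in\mathbb S_r^+$. Let $\xi$ solve (4) without noise on $[-H_0,H]$, and suppose that $|\Delta_j\xi(l)|_Q\le\alpha^l$ for all $j\in[0,h]$ and $l\in[-H_0,H-1]$. Then $\xi$ also solves (4) with a noise satisfying $|e(l)|_Q\le\omega(l)$ and a signal $\sigma'$ that vanishes for $l<0$ and reads at most $m-2$ distinct times during $[0,H-1]$.*

*Proof.* Let $\sigma$ be the original signal. For $l<0$, take $\sigma'(l)=0$ and $e(l)=\Delta_{\sigma(l)}\xi(l)$.

Split $[-h,H-1]$ into $T+1$ blocks of $h$ consecutive times. By (3), the samples of the block ending at $t_b$ lie in the $Q$-ball of radius $\alpha^{t_b}$ centered at $z(t_b)$. The usual volume bound for nets partitions this ball into at most $(1+4q/\delta)^r$ cells of diameter at most $\delta\alpha^{t_b}/q$. For each block and each cell, retain the first and the last time in the block at which $z$ visits that cell. At most $m-2$ times are retained.

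Suppose that step $l\ge0$ reads $t$. Let $t'\le t\le t''$ be the retained times for the block and cell of $t$. Since $t''-t'<h$ and $t\in[l-h,l]$, at least one of them lies in $[l-h,l]$. Call it $\hat t$, and put $\sigma'(l)=l-\hat t$ and $e(l)=z(t)-z(\hat t)$. As $l\le t_b+h$,

$$|e(l)|_Q\le\delta\alpha^{t_b}/q\le\delta\alpha^{t_b+h}\le\delta\alpha^l.\qquad\square$$

Next we show that the test set captures the worst sparse patterns exactly. The argument is a discrete maximum principle. Enumerating optimizers through a hyperplane arrangement is familiar from fixed-rank combinatorial optimization [12].

**Lemma 4.** *For every sparse pattern $\pi$, every $\eta\in\mathbb R^N$ and all $p,v\in\mathbb R^r$, there is $\pi'\in\mathcal P$ such that*

$$p^\top(\Psi_\pi\eta+G_\pi v)\le p^\top(\Psi_{\pi'}\eta+G_{\pi'}v).$$

*Proof.* Keep $i$ and $S=S_\pi$ fixed. Maximize $J=p^\top(\Psi\eta+Gv)$ over the patterns with $s(l)\in\{-1,1\}$ for all $l$ and $l-\sigma(l)\in S$ for $l\ge0$. Since $J$ is affine in $s$, the maximum is at least the value at $\pi$. Among the maximizers, choose $\pi'=(\sigma,s,i)$ with $\sum_l(s(l)-\sigma(l))$ largest.

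Let $z$ be the samples of the corresponding solution in (6), and put

$$\lambda(l)^\top=\alpha^{-H}p^\top\Delta_i\Phi_\sigma(H,l+1)B.$$

If the single step $l\ge0$ is changed to read $t\in S\cap[l-h,l]$, then $J$ changes by exactly $\lambda(l)^\top\big(z(t)-z(l-\sigma(l))\big)$. If the single sign $s(l)$ is flipped, then $J$ changes by $-2s(l)\omega(l)\lambda(l)^\top v$. By the choice of $\pi'$, rules (R1) and (R2) therefore hold for the scores $\lambda(l)^\top z(t)$ and $\lambda(l)^\top v$.

It remains to write these scores in the form (7). Consider (4) with the same $\sigma$, zero state at time $-H_0$, and an arbitrary noise $e$. Its samples $\zeta$ satisfy

$$\zeta(\tau)=\sum_l g(\tau,l)e(l)+\sum_{l\ge0}g(\tau,l)\,\zeta(l-\sigma(l)),\qquad\tau\in S.$$

The last sum involves only times in $S$ smaller than $\tau$. Solving this triangular system expresses every $\zeta(\tau)$, $\tau\in S$, linearly through the vectors $\sum_lg(\tau',l)e(l)$, $\tau'\in S$. Since $H-i,H\in S$, there are vectors $\mu_\tau$, independent of $e$, such that

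$$\sum_l\lambda(l)^\top e(l)=\alpha^{-H}p^\top\big(\zeta(H-i)-\zeta(H)\big)=\sum_{\tau\in S}\mu_\tau^\top\sum_lg(\tau,l)e(l).$$

Hence $\lambda(l)^\top=\sum_{\tau\in S}\mu_\tau^\top g(\tau,l)$ for every $l$. Taking $\Theta_{\tau t}=\mu_\tau z(t)^\top$ and $\Theta_{\tau*}=\mu_\tau v^\top$ gives $\pi'\in\mathcal P$. $\square$

The next lemma is the main step. It bounds the effect of noise by a constant that depends only on $q$ and $r$. Summing the effects of individual noise values would lose a factor $h$, and Lemma 3 would then have to retain every sample. To avoid this loss, we show that one pass around the feedback loop can be replayed later using longer delays. The decay accumulated while waiting makes that pass a contraction.

**Lemma 5.** *Suppose that $\|\mathcal A_j\|\le\gamma:=\alpha e^{-\theta}$ for all $j$, in some norm. Then there is $Q\in\mathbb S_r^+$, with a $Q$-orthonormal basis $v_1,\dots,v_r$, such that:*

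*(a) $\|Bv_a\|\le2\alpha$ for every $a$.*

*(b) Every solution of (2) on $[k-h,k]$ satisfies, for all $i\in[0,h]$,*

$$|\Delta_i\xi(k)|_Q\le4\sqrt r\max_{k-h\le t\le k}\|\xi(t)\|.$$

*(c) Every solution of (4) with zero initial state and $|e(l)|_Q\le\alpha^l$ for all $l$ satisfies $\|\xi(k)\|\le1250\,q^4r\,\alpha^k$.*

*Proof.* Put $M=\lceil h/4\rceil$ and $L=\lceil M/(8q)\rceil$. If $L\ge2$, then $M>16$ and $L\le M-1$, so

$$3M+L-2\le4M-3\le h. \tag{8}$$

In all cases, $L\le M$ and $M+L-1\le h$.

*Step 1: choice of $Q$.* The set

$$U=\{(C_0-C_j)\eta:\ \|\eta\|\le1,\ j\in[0,M]\}$$

is compact. It spans $\mathbb R^r$ because $C_0-C_1$ is onto. Following Auerbach's construction, choose $v_1,\dots,v_r\in U$ with maximal absolute determinant, and let $Q$ make them orthonormal. By Cramer's rule, every $u\in U$ has coordinates of modulus at most one in this basis. Hence $|u|_Q\le\sqrt r$.

The identity $B(C_0-C_j)=\mathcal A_0-\mathcal A_j$ gives (a). Since $4M\ge h$, the difference $z(k)-z(k-i)$ is a sum of at most four terms $(C_0-C_j)\xi(t)$ with $j\le M$ and $t\in[k-h,k]$. This gives (b).

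*Step 2: an open-loop bound.* Let $\mathcal W$ be the convex hull of the signals on $[0,L-1]$ of the form

$$w(l)=(C_{b(l)}-C_c)\eta,\qquad\|\eta\|\le1,\quad b(l),c\in[0,M]. \tag{9}$$

This set is symmetric about zero. For any input $w$, let $\xi_w$ be the solution of (2) with $\xi_w(0)=0$, and let $z_w$ be its samples. We claim that

$$\|\xi_w(t)\|\le2\qquad(w\in\mathcal W,\ 0\le t\le L). \tag{10}$$

By convexity, it suffices to treat (9). Let $y$ be the noise-free solution of (4) with $y(0)=\eta$ and $\sigma(t)=c+t$, continued as long as $c+t\le h$. By (3), it solves (2) with the constant input $C_c\eta$. The admissible signal $\sigma(l)=b(l)+l$ instead produces the input $C_c\eta+w(l)$, and hence the solution $y+\xi_w$. Both solutions have norm at most one, which proves (10).

*Step 3: one pass around the loop is a contraction.* Fix any switching signal $\sigma$ on $[0,L-1]$. Since $z_w(t)=0$ for $t\le0$, the feedback produced by an input $w$ is

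$$(\mathcal Tw)(l)=z_w(t_l),\qquad t_l=\max\{0,l-\sigma(l)\}\in[0,L-1].$$

The linear map $\mathcal T$ is strictly causal, hence nilpotent. We claim that

$$\mathcal T\mathcal W\subset e^{-1/(8q)}\mathcal W. \tag{11}$$

If $L=1$, then $\mathcal T=0$. Let $L\ge2$, and take $w$ and $y$ as in Step 2.

For each $\tau\in[M,2M-1]$, consider the noise-free solution from $\eta$ that uses mode $c+t$ at the steps $t<\tau$, and mode $b(l)+\tau+l$ at step $\tau+l$ for $l\in[0,L-1]$. By (8), these modes are admissible and $y$ is defined up to time $2M+L-1$. This solution receives the input $C_c\eta$ for $\tau$ steps and then the input $C_c\eta+w$. Its final state is therefore $y(\tau+L)+\xi_w(L)$, and this state has norm at most $\gamma^M$. Averaging over $\tau$ gives

$$\|\eta'\|\le\gamma^M,\qquad\text{where}\quad\eta'=\bar y+\xi_w(L),\quad\bar y=\frac1M\sum_{\tau=M}^{2M-1}y(\tau+L).$$

For $t\in[0,L-1]$ we have $z_w(t)=(C_{L-t}-C_L)\xi_w(L)$. If $z_y$ denotes the samples of $y$, telescoping gives

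$$(C_{L-t}-C_L)\bar y=\frac1M\sum_{\tau=M}^{2M-1}\big(z_y(\tau+t)-z_y(\tau)\big)=\frac1M\sum_{j=0}^{t-1}(C_0-C_M)\,y(2M+j).$$

Consequently,

$$(\mathcal Tw)(l)=(C_{L-t_l}-C_L)\eta'-\frac1M\sum_{j=0}^{L-2}(C_{b_j(l)}-C_M)\,y(2M+j),$$

where $b_j(l)=0$ if $j<t_l$ and $b_j(l)=M$ otherwise. As signals in $l$, the first term and each of the $L-1$ summands belong to $\gamma^M\mathcal W$. Since

$$\gamma^M\Big(1+\frac{L-1}M\Big)\le e^{-1/(4q)}\,e^{1/(8q)},$$

inclusion (11) follows from the convexity and symmetry of $\mathcal W$.

*Step 4: the closed loop over $L$ steps.* Apply a noise $e\in\mathcal W$ to (4), starting from zero. The total input of (2) satisfies $w=e+\mathcal Tw$, so $w=\sum_j\mathcal T^je$. By (11) and the inequality $(1-e^{-x})^{-1}\le1+1/x$, we have $w\in9q\mathcal W$. Then (10) gives $\|\xi(L)\|\le18q$.

For $v\in U$, every signal with values in $\{0,v\}$ has the form (9). Taking convex combinations and differences shows that $s(\cdot)v\in2\mathcal W$ whenever $|s(l)|\le1$. Expanding in the basis $v_a$, any noise with $|e(l)|_Q\le1$ thus lies in $2r\mathcal W$. It produces $\|\xi(L)\|\le36qr$, for every switching signal.

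*Step 5: proof of (c).* Extend the noise by zero before the initial time. Split it over the blocks $[k-(j+1)L,\,k-jL-1]$, $j\ge0$. By Step 4 and superposition,

$$\|\xi(k)\|\le36qr\sum_{j\ge0}\alpha^{k-(j+1)L}\gamma^{jL}=\frac{36qr\,\alpha^{k-L}}{1-e^{-\theta L}}.$$

Here $\alpha^{-L}\le q$ and $\theta L\ge1/(32q^2)$. The right-hand side is therefore at most $36\cdot33\,q^4r\alpha^k\le1250\,q^4r\alpha^k$. $\square$

We can now state the main result. It uses a Krasovskii term for the whole history and a Razumikhin term for the differences between samples. Inequality (12a) is an invariant-ellipsoid condition as in [13]. Requiring decrease only relative to a long past window follows the idea of [14].

**Theorem 1.** *Let $q\ge2$ be an integer, and let $\alpha\in(0,1]$ satisfy $\alpha^h\ge1/q$. Consider the following LMIs in $P\in\mathbb S_N^+$ and $Q\in\mathbb S_r^+$:*

$$\begin{bmatrix}\mathcal A_0&B\end{bmatrix}^\top P\begin{bmatrix}\mathcal A_0&B\end{bmatrix}\prec\alpha^2\operatorname{diag}\big((1-\theta)P,\ \theta Q\big), \tag{12a}$$

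$$4\,\Psi_\pi^\top Q\Psi_\pi\prec P,\qquad4r^2\,G_\pi^\top QG_\pi\prec Q\qquad(\pi\in\mathcal P). \tag{12b}$$

*(i) If (12) is feasible, then $\rho<\alpha$. In particular, (1) is exponentially stable, uniformly over all delay signals.*

*(ii) If $\rho^h\le(1-1/q)\alpha^h$, then (12) is feasible, even with $\mathcal P$ replaced by any finite set of patterns.*

*(iii) We have $|\mathcal P|\le(h+1)^{c(q,r)}$, where $c(q,r)=(qr)^{O(r)}$ depends only on $q$ and $r$. For fixed $q$ and $r$, the LMIs can be constructed, and their feasibility decided, in polynomial time.*

*Proof.* (i) There is $\kappa\in(0,1)$ such that (12) still holds with all right-hand sides multiplied by $\kappa^2$. Apply Lemma 4 first with $v=0$ and then with $\eta=0$, letting $p$ range over the unit ball dual to $|\cdot|_Q$. For every sparse pattern we obtain

$$|\Psi_\pi\eta|_Q\le\frac\kappa2|\eta|_P,\qquad|G_\pi v|_Q\le\frac\kappa{2r}|v|_Q. \tag{13}$$

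Consider the norm

$$V(\xi)=\max\Big\{|\xi|_P,\ \max_{1\le i\le h}|\Delta_i\xi|_Q\Big\}.$$

Let $\xi$ be a noise-free solution with $V(\xi(l))\le\alpha^l$ for $l\in[-H_0,H-1]$. We show that $V(\xi(H))\le\kappa\alpha^H$.

Since $\xi(H)=\mathcal A_0\xi(H-1)+B\Delta_{\sigma(H-1)}\xi(H-1)$, inequality (12a) gives $|\xi(H)|_P\le\kappa\alpha^H$.

Next take $\sigma'$ and $e$ from Lemma 3. In a $Q$-orthonormal basis, write $e(l)=\omega(l)\sum_{a=1}^rs_a(l)v_a$ with $|s_a(l)|\le1$. For each $i$, the patterns $\pi_a=(\sigma',s_a,i)$ are sparse. By (6) and superposition,

$$\alpha^{-H}\Delta_i\xi(H)=\Psi_{\pi_1}\,\alpha^{H_0}\xi(-H_0)+\sum_{a=1}^rG_{\pi_a}v_a.$$

By (13), this vector has $Q$-norm at most $\kappa$, as required.

Now use homogeneity and a time shift. Along any solution of (1), the sequence $u(k)=\alpha^{-k}V(\xi(k))$ satisfies

$$u(k)\le\kappa\max_{k-H-H_0\le l<k}u(l)\qquad(k\ge H+H_0).$$

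Its first $H+H_0$ values are bounded by a constant times $V(\xi(0))$, uniformly in the delay signal. Hence $\rho\le\alpha\kappa^{1/(H+H_0)}<\alpha$.

(ii) We first eliminate $P$. Put $X=P^{-1}$, $Y=Q^{-1}$ and $\hat A=\mathcal A_0/(\alpha\sqrt{1-\theta})$. By Schur complements, (12) is equivalent to

$$\hat AX\hat A^\top+\frac{BYB^\top}{\alpha^2\theta}\prec X,\qquad4\Psi_\pi X\Psi_\pi^\top\prec Y,\qquad4r^2G_\pi YG_\pi^\top\prec Y.$$

The first inequality forces $\hat A$ to be Schur stable and $X\succeq X(Y)$, where

$$X(Y)=\frac1{\alpha^2\theta}\sum_{l\ge0}\hat A^lBYB^\top(\hat A^l)^\top.$$

Conversely, if $\hat A$ is Schur stable and $Z=\hat AZ\hat A^\top+I$, then $X(Y)+\epsilon Z$ satisfies the first inequality for every $\epsilon>0$. So, for any finite set of patterns, (12) is feasible if and only if

$$\hat A\text{ is Schur stable, and some }Y\succ0\text{ satisfies }\ 4\Psi_\pi X(Y)\Psi_\pi^\top\prec Y,\ \ 4r^2G_\pi YG_\pi^\top\prec Y\ \text{ for all }\pi. \tag{14}$$

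Now assume $\rho^h\le(1-1/q)\alpha^h$. Then $\rho<\gamma=\alpha e^{-\theta}$, so Lemmas 1 and 5 provide a norm, a matrix $Q$ and a basis $v_a$. We verify (14) with $Y=Q^{-1}=\sum_av_av_a^\top$, for an arbitrary pattern $\pi$.

Since $\theta\le1/2$, we have $\|\hat A\|^2\le e^{-2\theta}/(1-\theta)\le e^{-\theta/2}$. Hence $\hat A$ is Schur stable and $\sum_l\|\hat A^l\|^2\le3/\theta$. Lemma 5(b) gives

$$|\Psi_\pi\eta|_Q\le4\sqrt r\,\alpha^{-H-H_0}\gamma^{H+H_0-h}\|\eta\|\le4\sqrt r\,q\,e^{-\theta H_0}\|\eta\|.$$

Together with Lemma 5(a) and (5), this yields

$$\operatorname{tr}\big(Q\Psi_\pi X(Y)\Psi_\pi^\top\big)=\frac1{\alpha^2\theta}\sum_{l,a}|\Psi_\pi\hat A^lBv_a|_Q^2\le192\,r^2q^4h^2e^{-2\theta H_0}\le\frac{192}{784}<\frac14.$$

The first matrix inequality in (14) follows.

For the second, let $|v|_Q\le1$. Consider the zero-state response to $e(l)=s(l)\omega(l)v$ at a time $k\in[H-h,H]$. By Lemma 5(c), the noise at the steps $l\ge0$ contributes at most $1250q^4r\delta\alpha^k$ to $\|\xi(k)\|$. The noise at the steps $l<0$ produces a state of norm at most $1250q^4r$ at time zero. Its contribution at time $k$ is thus at most $1250q^4r\gamma^k\le1250q^4r\delta\alpha^k$, by (5). Using (6), Lemma 5(b) and $\alpha^k\le q\alpha^H$, we get

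$$|G_\pi v|_Q\le10^4q^5r^{3/2}\delta\le\frac2{5r}<\frac1{2r}.$$

This proves (14).

(iii) There are at most $(H+h+2)^m$ sets $S$. For each of them, rules (R1) and (R2) depend only on the signs of $c_l(t)-c_l(t')$ and $c_l(*)$. These are at most $(H+H_0)m^2$ linear forms in at most $m(m+1)r^2$ variables. By Section II-B,

$$|\mathcal P|\le h\,(H+h+2)^m\big(2(H+H_0)m^2+1\big)^{m(m+1)r^2}.$$

As $m=(qr)^{O(r)}$ and $H+H_0\le(qr)^{O(1)}h^2$, the stated bound follows.

For fixed $q$ and $r$, Lemma 2 lists $\mathcal P$ in polynomial time. The matrices $\Psi_\pi$ and $G_\pi$ are then obtained from products of polynomial length. Stability of $\hat A$ and the linear map $Y\mapsto X(Y)$ are determined by rational Lyapunov equations. Finally, the matrix inequalities in (14) are sign conditions on leading principal minors, in the $r(r+1)/2$ entries of $Y$. Lemma 2 decides them in polynomial time. $\square$

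**Corollary 1.** *System (1) is asymptotically stable for all delay signals if and only if (12), with $\alpha=1$, is feasible for some $q$. For fixed $r$ and fixed $\varepsilon>0$, the number $\beta=\min\{1,\rho^h\}$ can be computed within additive error $\varepsilon$ in polynomial time.*

*Proof.* The first statement follows from Lemma 1 and Theorem 1.

For the second, take $q\ge\max\{2,2/\varepsilon\}$ and $\alpha_j=1-j\theta$ for $j\in[0,qh]$. The values $\alpha_j^h$ decrease from one to zero in steps of at most $1/q$. Test (12) for every $j$ with $\alpha_j^h\ge1/q$. Return the smallest feasible value $\alpha_j^h$, or one if there is none.

By (i), the output is at least $\beta$. If $\beta+2/q\ge1$, we are done. Otherwise, some $\alpha_j^h$ lies between $\beta+1/q$ and $\beta+2/q$. Then $(1-1/q)\alpha_j^h\ge\alpha_j^h-1/q\ge\rho^h$, so this value is feasible by (ii). $\square$

**Remark 1.** The margin is measured over $h$ steps. If $d_m\le d_M/2$, then $\rho^{d_M}\le1-\varepsilon$ implies $\rho^h\le1-\varepsilon/2$, so it can equally be measured over $d_M$ steps. If $h$ is much smaller than $d_M$, a fixed margin over $d_M$ steps does not give a fixed level $q$, and we do not claim polynomial size under that weaker assumption.

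### C. Comparison with earlier criteria

Any system whose stability follows from [5, Theorem 1], or from another sufficient test, satisfies (12) at some level. The level given by Theorem 1 depends only on the margin $1-\rho^h$. We do not claim that one fixed level contains the test of [5].

Convergent hierarchies were already known, and the improvement over them lies in their size. The De Bruijn criterion with $(h+1)^l$ edge inequalities estimates $\rho$ within a factor $N^{1/(2l)}$ [6]. To obtain part (ii) of Theorem 1 from this bound, one needs $l$ of order $qh\log N$. Sums of squares of degree $2l$ give the factor $(h+1)^{1/(2l)}$, with Gram matrices of order $\binom{N+l-1}{l}$ [7]. There one needs $l$ of order $qh\log(h+1)$. Both sizes are at least exponential in $h$, even when $n=r=1$.

For path-complete graphs, this cost cannot be avoided by a better analysis or a better graph. A *quadratic path-complete certificate* [6] is a finite directed graph with the following data and properties. Each edge is labeled by a delay value, and every finite delay sequence labels some path. Each node $u$ carries a positive definite quadratic form $V_u$ on $\mathbb R^N$. Each edge from $u$ to $v$ with label $d$ satisfies $V_v(\mathcal A_{d-d_m}\xi)\le V_u(\xi)$ for all $\xi$.

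**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $d_M$, every quadratic path-complete certificate for*

$$x(k+1)=\tfrac12\,x(k-d(k)),\qquad1\le d(k)\le d_M, \tag{15}$$

*has at least $e^{c_0d_M}$ nodes.*

The proof is given in the Appendix. For (15), $\rho^h=2^{-(d_M-1)/(d_M+1)}\le2/3$ when $d_M\ge4$. Theorem 1 therefore certifies this whole family at level $q=3$, with polynomially many LMIs. For large $d_M$, Theorem 2 excludes the two-node test of [5] and one quadratic LKF per delay value as in [4]. It also excludes every other quadratic certificate of polynomial size, including those on graphs adapted to the system as in [15].

## IV. Application to observer-based control

### A. Plant, controller and closed loop

We take the plant and the controller of [5]:

$$\begin{aligned}
x_p(k+1)&=A_px_p(k)+B_pu(k),&y(k)&=x_p(k-d(k)),\\
\hat x_p(k+1)&=A_p\hat x_p(k)+B_pu(k)+\mathrm Le_y(k),&u(k)&=\mathrm K\hat x_p(k)+\mathrm Fe_y(k).
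\end{aligned}$$

Here $x_p(k)\in\mathbb R^{n_p}$, $u(k)\in\mathbb R^{n_u}$ and $e_y(k)=y(k)-\hat x_p(k-d_n)$. In the state $(x_p,\,x_p-\hat x_p)$, the closed loop is (1) with

$$A=\begin{bmatrix}A_p+B_p\mathrm K&-B_p\mathrm K\\0&A_p\end{bmatrix},\quad D=\begin{bmatrix}B_p\mathrm F\\-\mathrm L\end{bmatrix},\quad A_n=D\begin{bmatrix}-I&I\end{bmatrix},\quad A_d=D\begin{bmatrix}I&0\end{bmatrix}.$$

We can thus take $r=n_p$ and $E=[I\ \ 0]$ for all gains.

### B. Co-design with a prescribed margin

The design LMIs of [5, Corollary 1] are sufficient, so their infeasibility does not rule out any controller. The following procedure is not convex, but both of its outcomes are conclusive.

**Corollary 2.** *Fix $n_p$, $n_u$ and an integer $q\ge2$. Given $A_p$, $B_p$ and $1\le d_m<d_M$, a polynomial-time algorithm does one of the following:*

*(a) it returns $d_n\in[d_m,d_M]$ and real algebraic gains $\mathrm K,\mathrm F,\mathrm L$ that make the closed loop exponentially stable for all delay signals;*

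*(b) it correctly reports that no $d_n\in[d_m,d_M]$ and no gains achieve $\rho^h\le1-1/q$.*

*Proof.* Take $\alpha=1$ and treat each $d_n$ in turn. The gains $\Lambda=(\mathrm K,\mathrm F,\mathrm L)$ have a fixed number of entries. The scores (7) are polynomials in $(\Lambda,\Theta)$, of polynomial degree and bit size. For each $S$, apply Lemma 2 to $c_l(t)-c_l(t')$ and $c_l(*)$ in these variables. This lists, in polynomial time, the union $\mathcal P^*$ of the test sets of all gains. Parts (i) and (ii) of Theorem 1 hold for every $\Lambda$ with $\mathcal P^*$ in place of $\mathcal P$.

It remains to decide whether some $(\Lambda,Y)$ satisfies (14) for $\mathcal P^*$. Put

$$\chi=\det\big(I-(1-\theta)^{-1}\mathcal A_0\otimes\mathcal A_0\big).$$

The matrix $\hat A$ is Schur stable if and only if $\chi\ne0$ and the solution of $Z=\hat AZ\hat A^\top+I$ is positive definite. By Cramer's rule, $\chi^2Z$ and $\chi^2X(Y)$ have entries polynomial in $(\Lambda,Y)$.

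After multiplying by $\chi^2$ and taking leading principal minors, (14) becomes a list of polynomial sign conditions in a fixed number of variables. Their number, degrees and bit sizes are polynomially bounded, and the polynomials can be computed by interpolation. Lemma 2 finds a solution or shows that there is none. A solution gives (a) by Theorem 1(i). If there is none for any $d_n$, then (b) holds by Theorem 1(ii). $\square$

## V. Conclusion

For a fixed rank of $A_d$, every system (1) with a fixed decay margin over $d_M-d_m$ steps has an LMI certificate of polynomial size. Quadratic path-complete certificates can require exponential size under the same assumptions. The constants were not optimized, and the full test set is far too large to enumerate in practice. It remains open whether the exponent $c(q,r)$ can be made small and whether the restriction on the rank can be removed.

## Appendix: Proof of Theorem 2

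We use two concentration inequalities.

* In a sample of size $\ell$ drawn without replacement, the number of marked elements falls at least $t$ below its mean with probability at most $e^{-2t^2/\ell}$ [16].
* Let $Z$ be a convex function of independent real variables of modulus at most one. If $Z$ has Euclidean Lipschitz constant $b$ and median $\mu$, then $\Pr(|Z-\mu|\ge t)\le4e^{-t^2/(16b^2)}$ [17].

Put $p=\lfloor d_M/2\rfloor$ and $a=\lfloor p/12800\rfloor$, and assume that $a$ is large. Suppose that a certificate has $\nu<\frac12e^{a/3200}$ nodes. We construct a delay word that halves a positive quantity attached to the nodes, along every path it labels.

*Step 1: reduction to coordinate selections.* Minimizing $V_u$ over all but the $p$ newest entries of the history gives a form $|y|_{P_u}^2$ with $P_u\in\mathbb S_p^+$. For a map $f$ from $[0,p-1]$ to itself, consider the admissible delay word

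$$d(0)=1,\qquad d(k)=k+f(p-k)\quad(1\le k\le p).$$

If $y_t=x(-t)$, then $x(p+1-t)=\frac12y_{f(t)}$. Chain the edge inequalities, starting from the history that minimizes $V_u$ for the given $y$. Whenever this word labels a path from $u$ to $v$, we get

$$|y\circ f|_{P_v}^2\le4|y|_{P_u}^2\qquad\text{for all }y\in\mathbb R^p. \tag{16}$$

Let $\tilde P_u$ be obtained from $P_u$ by capping all eigenvalues at the $a$-th largest one, and put $\psi_u=\operatorname{tr}\tilde P_u>0$. Then

$$\tilde P_u\preceq P_u,\qquad\operatorname{rank}(P_u-\tilde P_u)<a,\qquad\lambda_{\max}(\tilde P_u)\le\psi_u/a.$$

*Step 2: short vectors supported in a common small set.* Call an index $t$ *good for $u$* if $(\tilde P_u)_{tt}\le2\psi_u/p$. At least half of the indices are good. A uniformly random set of $16a$ indices contains fewer than $4a$ good ones with probability at most $e^{-2a}$. Since $\nu e^{-2a}<1$, there is a set $R$ of size $16a$ that contains, for every $u$, a set $R_u$ of $4a$ indices good for $u$.

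The principal submatrix of $\tilde P_u$ on $R_u$ has trace at most $8a\psi_u/p$. So at least $2a$ of its eigenvalues are at most $4\psi_u/p$. Intersect the span of the corresponding eigenvectors with $\ker(P_u-\tilde P_u)$. This gives a subspace of dimension at least $a$, supported on $R_u$, on which $|y|_{P_u}^2\le(4\psi_u/p)\,y^\top y$.

Let $y_u$ be a vertex of the intersection of this subspace with the cube $\{y:\max_t|y_t|\le1\}$. At least $a$ entries of $y_u$ have modulus one, at most $4a$ are nonzero, and

$$|y_u|_{P_u}^2\le16a\psi_u/p. \tag{17}$$

*Step 3: one selection that makes all these vectors long.* Choose the values $f(t)$ independently and uniformly in $R$. The entries of $y_u\circ f$ are then independent and identically distributed. Each is zero with probability at least $3/4$ and has modulus one with probability at least $1/16$. Its variance is therefore at least $3/64$.

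For two nodes $u,v$, put $Z=|y_u\circ f|_{\tilde P_v}/\sqrt{\psi_v}$. Then $\mathbb EZ^2\ge3/64$, and $Z$ is a convex function of these entries with Lipschitz constant at most $a^{-1/2}$. Integrating the concentration bound gives $\mathbb E(Z-\mu)^2\le64/a$. Hence the median satisfies $\mu\ge\sqrt{3/64}-8/\sqrt a\ge1/5$ for large $a$, and

$$\Pr(Z\le1/10)\le4e^{-a/1600}.$$

Since $4\nu^2e^{-a/1600}<1$, a single map $f$ satisfies

$$|y_u\circ f|_{P_v}^2\ge\psi_v/100\qquad\text{for all nodes }u,v. \tag{18}$$

*Step 4: contradiction.* If the word associated with this $f$ labels a path from $u$ to $v$, then (16), (17) and (18) give

$$\psi_v\le6400\,(a/p)\,\psi_u\le\psi_u/2.$$

By path-completeness, arbitrarily many repetitions of this word label a path. This is impossible, because $\psi$ takes finitely many values, all positive. Therefore $\nu\ge\frac12e^{a/3200}$, which proves the theorem. $\square$
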